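\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}

\newcommand{\tran}{\mathsf{T}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title[Optimal Lyapunov weights in a large Lotka-Volterra system]{Optimal Lyapunov weights in a large Lotka-Volterra system with Gaussian elliptic interactions}
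\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Lotka-Volterra system
$$
\dot x_k=x_k\big(r_k-x_k+(B\bs x)_k\big)\,,\qquad 1\le k\le n\,,
$$
has a globally stable equilibrium for every $\bs r$ as soon as $D(I-B)+(I-B)^\tran D$ is positive definite for some positive diagonal weight $D$. Let $B$ be a Gaussian elliptic matrix whose entries have mean $\mu/n$, variance $1/(\alpha^2n)$ and pairwise correlation $\rho\in(-1,1)$. Taking $D=I$, Clenet, El Ferchichi and Najim obtained the sufficient condition
$$
\varepsilon:=1-\frac{2(1+\rho)}{\alpha^2}>0\,,\qquad \mu<\frac12+\frac12\sqrt\varepsilon\,.
$$
We ask what is gained when $D$ may depend on the realization of $B$.

We prove that the criterion has a sharp deterministic threshold as $n\to\infty$, given by a variational problem on a Gaussian space. The condition on $\alpha$ cannot be relaxed, whereas the condition on $\mu$ always can. As $\varepsilon\to0$, the optimal bound on $\mu$ is $\frac12+\frac{1+o(1)}2\big((1-\rho)\varepsilon\big)^{1/4}$: optimizing the weight turns the quadratic outlier transition into a quartic one. As $\alpha\to\infty$, the optimal bound misses that of linear stability by $e^{-(1+o(1))\alpha^2/2}$.

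Finally, if $\mu>0$ and $\alpha=\alpha_n\to\infty$, the margins of diagonal and linear stability are exactly equal with high probability above the threshold $\mu\alpha_n=\sqrt{2\log n}$, and distinct below it. For $\mu=1$, this is the known feasibility threshold.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Lotka-Volterra systems and diagonal stability}
Let $n$ species with growth rates $\bs r=(r_k)$ interact through a real matrix $B$, according to the Lotka-Volterra (LV) equations
\begin{equation}\label{eq:LV}
\frac{dx_k}{dt}=x_k\Big(r_k-x_k+\sum_{\ell=1}^nB_{k\ell}x_\ell\Big)\,,\qquad 1\le k\le n\,.
\end{equation}
The standard tool for their long-time behaviour is the criterion of Takeuchi and Adachi \cite[Theorem 3.2.1]{takeuchi}. It requires a positive diagonal matrix $D$ such that
\begin{equation}\label{eq:TA}
D(I-B)+(I-B)^\tran D\quad\text{is positive definite,}
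\end{equation}
and it provides, for every $\bs r$, a non-negative equilibrium which attracts all positive initial conditions. The entries of $D$ are the weights of the species in a Lyapunov function. When such a $D$ exists, $B-I$ is called \emph{diagonally stable}.

Write $\Sym(M)=(M+M^\tran)/2$ and set
$$
\Lambda(B)=\inf_{D}\ \lambda_{\max}\Big(\Sym\big(D^{1/2}BD^{-1/2}\big)\Big)\,,
$$
where $D$ ranges over positive diagonal matrices. The criterion applies if and only if $\Lambda(B)<1$. If $s(B)$ is the largest real part of an eigenvalue of $B$, then
\begin{equation}\label{eq:sandwich}
s(B)\ \le\ \Lambda(B)\ \le\ \lambda_{\max}(\Sym B)\,.
\end{equation}
We refer to the condition $s(B)<1$ as \emph{linear stability}.

\subsection*{The elliptic model and the constant weight}
We work with the model of Clenet, El Ferchichi and Najim \cite{cefn}:
\begin{equation}\label{eq:model}
B_n=\frac{A_n}{\alpha\sqrt n}+\frac\mu n\one\one^\tran\,,\qquad \alpha>0\,,\quad\mu\in\mathbb R\,.
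\end{equation}
The entries of $A_n$ are jointly Gaussian with law $\mathcal N(0,1)$, and the only non-zero correlations are $\mathrm{cov}(A_{ij},A_{ji})=\rho$ for $i\ne j$. Throughout the article $|\rho|<1$, and
$$
\sigma=\frac1\alpha\,,\qquad p=\sigma\sqrt{\frac{1+\rho}2}\,,\qquad q=\sigma\sqrt{\frac{1-\rho}2}\,.
$$
The two outer terms of \eqref{eq:sandwich} are well understood. By \cite{orourke} and \cite{capitaine} respectively, they converge almost surely to
$$
s_\infty=\begin{cases}(1+\rho)\sigma&\text{if }\mu\le\sigma\,,\\ \mu+\rho\sigma^2/\mu&\text{if }\mu>\sigma\,,\end{cases}
\qquad\text{and}\qquad
\theta=\begin{cases}2p&\text{if }\mu\le p\,,\\ \mu+p^2/\mu&\text{if }\mu>p\,.\end{cases}
$$
The condition $\theta<1$ defines the admissible set of \cite{cefn},
$$
\mathcal A=\Big\{(\rho,\alpha,\mu):\ \varepsilon>0\,,\ \mu<\tfrac12+\tfrac12\sqrt\varepsilon\Big\}\,,\qquad \varepsilon=1-4p^2=1-\frac{2(1+\rho)}{\alpha^2}\,,
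$$
which is also the range stated in the review \cite[Theorem 3.3]{tour}. It comes from the choice $D=I$. The criterion, however, offers $n$ free parameters, which may be chosen after looking at the matrix. \emph{Is the curved boundary of $\mathcal A$ a feature of the criterion, or only of the choice $D=I$?}

\subsection*{Presentation of the main results}

\subsubsection*{A sharp threshold} Theorem \ref{th:limit} shows that $\Lambda(B_n)$ converges almost surely to a constant $\Lambda_\infty$, the value of the same optimization problem for one explicit operator on a Gaussian space. Up to the critical surface $\{\Lambda_\infty=1\}$, the range of the criterion is therefore $\{\Lambda_\infty<1\}$. The main difficulty is that good weights are correlated with $B_n$, so that they could create outliers of their own.

Condition \eqref{eq:TA} is a semidefinite program with a diagonal unknown. A related program, the relaxation of $\mathbb Z_2$-synchronization for a spiked symmetric matrix, was studied by Montanari and Sen \cite{ms}. They showed that its value sticks to the spectral edge exactly up to the outlier transition. Its behaviour beyond that point was predicted with the replica method by Javanmard et al. \cite{jmr}. The idea of solving a random semidefinite program on a limiting object appears in Fan and Montanari \cite{fm} and in Musipatla et al. \cite{mosw}, for sparse graphs.

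\subsubsection*{The gain from optimal weights} We prove in Theorem \ref{th:phases} that the constant weight is asymptotically optimal if and only if $\mu\le p$. Hence the whole curved boundary of $\mathcal A$ can be pushed outwards, and Proposition \ref{prop:explicit} does so explicitly. We obtain sharp asymptotics at both ends of the new boundary. Near $\mu=p$, the excess $\Lambda_\infty-2p$ is of order $(\mu-p)^4$, while $\theta-2p$ is of order $(\mu-p)^2$. For large $\alpha$, the loss $\Lambda_\infty-s_\infty$ is exponentially small in $\alpha^2$, while $\theta-s_\infty$ is of order $\alpha^{-2}$.

Gibbs et al. \cite[Section VII]{gibbs} asked when a stable centered random matrix is diagonally stable. They listed four scenarios: the threshold is that of $\Sym B$, it is that of linear stability, it lies in between, or it is not sharp. For model \eqref{eq:model}, the first scenario holds if $\mu\le p$, which includes their case, and the third holds if $\mu>p$.

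\subsubsection*{A link with feasibility} Gibbs et al. also argued that the two notions of stability agree when the mean is positive and dominates the noise. Theorem \ref{th:exact} locates the point where the agreement becomes exact: the identity $\Lambda(B_n)=s(B_n)$ has a phase transition at $\mu\alpha_n=\sqrt{2\log n}$. The mechanism is that of the feasibility transition of Bizeul and Najim \cite{bn}, extended to the elliptic model in \cite{cefn}.

\subsection*{Organisation of the article} Section \ref{sec:main} contains the statements. The limit is established in Section \ref{sec:limit} and analysed in Section \ref{sec:phases}. Section \ref{sec:exact} deals with the regime $\alpha_n\to\infty$.

\subsection*{Notations} We equip $\mathbb R^n$ with $\langle x,y\rangle_n=\frac1n\sum_ix_iy_i$ and the associated norm $\|\cdot\|_n$. For matrices and operators, $\|\cdot\|$ is the operator norm and $\Sym M=(M+M^*)/2$. Scalars and bounded functions are identified with the corresponding multiplication operators.

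\section{Main results: Threshold, phase diagram and link with feasibility}\label{sec:main}

\subsection{The threshold}
Let $\Omega$ be the canonical space of i.i.d. $\mathcal N(0,1)$ coordinates $(\xi_k,\eta_k)_{k\ge0}$, and let $\cH=L^2(\Omega)$. We write $\E$ for the expectation on $\Omega$, also viewed as the projection of $\cH$ onto the constants. The normalized Hermite monomials form an orthonormal basis of $\cH$. Order them as $e_0=1,e_1,e_2,\dots$ in such a way that
\begin{equation}\label{eq:adapted}
e_k\ \text{ is measurable with respect to }\ \mathcal F_k=\sigma(\xi_j,\eta_j:\ j<k)\,.
\end{equation}
To do so, start from any list and pick at each step the first unused monomial satisfying \eqref{eq:adapted}. Define two isometries of $\cH$ by $\sI e_k=\xi_k$ and $\sJ e_k=\eta_k$, and set
$$
\sB=p\,(\sI+\sI^*)+q\,(\sJ-\sJ^*)+\mu\,\E\,.
$$
A point of $\Omega$ should be thought of as a typical species. Such a description of a random matrix acting on the vectors that it generates underlies the theory of message passing algorithms, see in particular Jones and Pesenti \cite{jp}.

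A \emph{weight} is a positive function $d$ on $\Omega$ such that $d$ and $1/d$ are bounded. Let $\lambda(d)$ be the top of the spectrum of $G_d=\Sym(d^{1/2}\,\sB\,d^{-1/2})$. Equivalently,
\begin{equation}\label{eq:form}
\lambda(d)\le\lambda\quad\Longleftrightarrow\quad \E\big[d\,x\,(\lambda-\sB)x\big]\ge0\quad\text{for all }x\in\cH\,,
\end{equation}
which is a convex constraint on $d$.

\begin{theo}[Sharp threshold]\label{th:limit}
Let $(\rho,\alpha,\mu)\in(-1,1)\times(0,\infty)\times\mathbb R$ be fixed and let $B_n$ be given by \eqref{eq:model}. Then
$$
\Lambda(B_n)\ \xrightarrow[n\to\infty]{a.s.}\ \Lambda_\infty(\rho,\alpha,\mu):=\inf_{d\ \mathrm{weight}}\lambda(d)\,.
$$
In particular, almost surely for $n$ large, \eqref{eq:TA} has a solution if $\Lambda_\infty<1$ and has none if $\Lambda_\infty>1$.
\end{theo}

The limit is homogeneous:
\begin{equation}\label{eq:hom}
\Lambda_\infty(\rho,\alpha/c,c\mu)=c\,\Lambda_\infty(\rho,\alpha,\mu)\,,\qquad c>0\,.
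\end{equation}
We shall see that it is positive, so each family $(cB_n)_{c>0}$ has exactly one critical value of $c$.

\subsection{The phase diagram}
We begin with an explicit enlargement of $\mathcal A$.

\begin{prop}\label{prop:explicit}
Let $\delta\ge0$ satisfy $2\sinh^2(2\delta)<\alpha^2\varepsilon$, and set $\gamma=\frac12+\frac12\sqrt{\varepsilon-2\alpha^{-2}\sinh^2(2\delta)}$. Then $\Lambda_\infty<1$ whenever
$$
0\ \le\ \mu\ <\ \left(\frac{\sqrt\gamma}{\cosh\delta}+\frac{\sinh\delta}{\alpha}\sqrt{\frac{1-\rho}{\pi\gamma}}\right)^2 .
$$
\end{prop}

At $\delta=0$ the right-hand side is the bound defining $\mathcal A$, and its derivative in $\delta$ is positive there. For $(\rho,\alpha)=(0,2)$, the choice $\delta=0.2$ raises the bound from $0.853\ldots$ to $0.905\ldots$. The weight behind this result takes two values only, according to the sign of $\eta_0$. In the matrix model, this amounts to comparing the row sum and the column sum of each species.

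\begin{theo}[Gain from optimal weights]\label{th:phases}
Let $\rho\in(-1,1)$ be fixed.
\begin{enumerate}
\item If $\mu\le p$, then $\Lambda_\infty=\theta=2p$.
\item If $\mu>p$, then $\max(2p,s_\infty)<\Lambda_\infty<\theta$ and
\begin{equation}\label{eq:gain}
\theta-\Lambda_\infty\ \le\ \frac12\sqrt{(1-\rho)\big(\Lambda_\infty^2-4p^2\big)}\,.
\end{equation}
\item (quartic transition) As $\mu/p\downarrow1$,
$$
\Lambda_\infty=2p+(1+o(1))\,\frac{(\mu-p)^4}{(1-\rho)\,p^3}\,.
$$
\item (weak disorder) As $\alpha\mu\to+\infty$,
$$
\Lambda_\infty=s_\infty+\mu\exp\Big(-(1+o(1))\frac{\alpha^2\mu^2}2\Big)\,.
$$
\end{enumerate}
\end{theo}

To compare with $\mathcal A$, fix $(\rho,\alpha)$ with $\varepsilon>0$ and let
$$
\mu_-=\inf\{\mu:\Lambda_\infty\ge1\}\,,\qquad\mu_+=\sup\{\mu:\Lambda_\infty\le1\}\,.
$$
The criterion eventually holds if $\mu<\mu_-$ and eventually fails if $\mu>\mu_+$.

\begin{cor}\label{cor:region}
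Let $\rho\in(-1,1)$ be fixed. If $\varepsilon<0$, then $\Lambda_\infty>1$ for every $\mu$. If $\varepsilon>0$, then $\frac12+\frac12\sqrt\varepsilon<\mu_-\le\mu_+<2$, and
\begin{align*}
\mu_\pm&=\frac12+\frac{1+o(1)}2\,\big((1-\rho)\,\varepsilon\big)^{1/4}&&\text{as }\alpha\downarrow\sqrt{2(1+\rho)}\,,\\
\mu_\pm&=\frac12+\frac12\sqrt{1-\frac{4\rho}{\alpha^2}}-e^{-(1+o(1))\alpha^2/2}&&\text{as }\alpha\to\infty\,.
\end{align*}
\end{cor}

In the second line, the first two terms give the boundary $s_\infty=1$ of linear stability.

\subsection{Diagonal stability at the feasibility threshold}
The exponential term in Theorem \ref{th:phases} is, on the logarithmic scale, the proportion of species at which the left and right outlier eigenvectors have opposite signs. One may then expect the loss to disappear when this proportion falls below $1/n$.

\begin{theo}\label{th:exact}
Let $\rho\in(-1,1)$ and $\mu>0$ be fixed. Let $\alpha=\alpha_n\to\infty$ in \eqref{eq:model}, and write $\alpha_n^*=\sqrt{2\log n}$.
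\begin{enumerate}
\item If $\liminf_n\mu\alpha_n/\alpha_n^*>1$, then $\mathbb P\{\Lambda(B_n)=s(B_n)\}\to1$.
\item If $\limsup_n\mu\alpha_n/\alpha_n^*<1$, then $\mathbb P\{\Lambda(B_n)=s(B_n)\}\to0$.
\end{enumerate}
\end{theo}

\begin{remark}
We have no closed formula for $\Lambda_\infty$ when $\mu>p$. We do not prove that it is monotone in $\mu$, which is why Corollary \ref{cor:region} involves two numbers $\mu_\pm$. Recall also that \eqref{eq:TA} is only a sufficient condition: its failure does not imply that \eqref{eq:LV} is unstable.
\end{remark}

\section{The threshold: Proof of Theorem \ref{th:limit}}\label{sec:limit}

\subsection{Preliminary results}

\subsubsection*{Random matrices}
Let $S_n$ be symmetric and $K_n$ antisymmetric, with independent centered Gaussian entries up to these symmetries. The off-diagonal variances are $1/n$, and the diagonal entries of $S_n$ have variance $2/n$. Since $p^2+q^2=\sigma^2$ and $p^2-q^2=\rho\sigma^2$, the matrix
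\begin{equation}\label{eq:invariant}
pS_n+qK_n+\frac\mu n\one\one^\tran
\end{equation}
can be coupled with \eqref{eq:model} so that the difference is diagonal and tends to $0$ in norm. Adding a diagonal matrix changes $\Lambda$ by at most its norm. We thus assume in this section that $B_n$ is given by \eqref{eq:invariant}. The classical bound $\|S_n\|,\|K_n\|\le3$ fails with exponentially small probability.

The next statement is \cite[Corollary 2.2]{bbvh}, combined with Lehner's formula \cite[Lemma 2.4]{bbvh} evaluated at a diagonal matrix.

\begin{theo}[Bandeira, Boedihardjo and van Handel]\label{th:bbvh}
Let $C,\epsilon>0$. There is $c>0$ such that the following holds for $n$ large. If $X$ is an $n\times n$ symmetric matrix with independent centered Gaussian entries on and above the diagonal, of variances $v_{ij}\le C/n$, then for all $m_1,\dots,m_n>0$,
$$
\mathbb P\Big\{\|X\|>\max_i\Big(\frac1{m_i}+\sum_jv_{ij}m_j\Big)+\epsilon\Big\}\le e^{-cn}\,.
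$$
\end{theo}

Let $\Lambda_C$ be defined as $\Lambda$, with the infimum restricted to $1\le D_{ii}\le C$.

\begin{lemma}\label{lem:bounded}
There is $C=C(\rho,\alpha,\mu)$ such that almost surely, $\Lambda(B_n)=\Lambda_C(B_n)$ for $n$ large.
\end{lemma}

\begin{proof}
Let $M=\|B_n\|-B_n$. By Hoeffding's inequality and the Borel-Cantelli lemma, there are $c,C_0>0$ such that eventually $\|M\|\le C_0$ and every row and column of $B_n$ has at least $3n/4$ entries of modulus at least $2c/\sqrt n$.

In view of \eqref{eq:sandwich}, we only need to consider matrices $D=\diag(d_j)$ such that $x^\tran DMx\ge0$ for all $x$. Normalize so that $\max_jd_j=d_i=1$, let $\beta$ be a median of the $d_j$, and suppose that $\beta<1$. The set $J=\{j:d_j\le\beta\}$ has at least $n/2$ elements and does not contain $i$. Hence there is a Euclidean unit vector $v$, supported on $J$, with $(Mv)_i\le-c$. Take for $x$ the sum of the $i$th canonical vector and $\beta^{-1/2}v$. Then
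$$
0\le x^\tran DMx\le C_0-c\beta^{-1/2}+\beta^{1/2}C_0\big(1+\beta^{-1/2}\big)\le3C_0-c\beta^{-1/2}.
$$
This bounds the ratio of the maximum to the median. The pair $(D^{-1},M^\tran)$ satisfies the same hypothesis, which bounds the ratio of the median to the minimum.
\end{proof}

The function $\Lambda_C$ is $\sqrt C$-Lipschitz for the operator norm. By Gaussian concentration, $\Lambda_C(B_n)-\mathbb E\Lambda_C(B_n)\to0$ almost surely, whatever the joint law of the matrices $B_n$. It is therefore enough to prove Theorem \ref{th:limit} for one convenient coupling.

\subsubsection*{A factorization}
Set $U=p\sI+q\sJ$ and $V=p\sI-q\sJ$. Then
$$
\sB=U+V^*+\mu\E\,,\qquad U^*U=V^*V=\sigma^2\,,\qquad U^*V=V^*U=\rho\sigma^2\,.
$$
Both $U$ and $V$ take values in the closed linear span $\cH_1$ of the coordinates. For a weight $d$ we always write $t=d^{1/2}=e^h$. We have $G_d=L+L^*+\mu F$, where
$$
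L=\tfrac12\big(tUt^{-1}+t^{-1}Vt\big)\,,\qquad F=\Sym(t\,\E\,t^{-1})\,,\qquad\langle x,Fx\rangle=\E[tx]\,\E[x/t]\,.
$$
For a bounded function $m$, define
$$
\cS_dm=\frac{\sigma^2}4\Big(\frac{\E[dm]}d+d\,\E[m/d]+2\rho\,\E[m]\Big)\,.
$$
This is an integral operator with the positive symmetric kernel
\begin{equation}\label{eq:kernel}
p^2+\sigma^2\sinh^2\big(h(\omega)-h(\omega')\big)\,.
\end{equation}
With the notation $\phi^\circ=\phi-\E\phi$, expanding the product gives $L^*mL=\cS_dm+R$, where
\begin{equation}\label{eq:R}
4R=t^{-1}U^*(dm)^\circ\,Ut^{-1}+tV^*(m/d)^\circ\,Vt+t^{-1}U^*m^\circ\,Vt+tV^*m^\circ\,Ut^{-1}.
\end{equation}
For $X,Y\in\{\sI,\sJ\}$, the entries of $X^*\phi^\circ Y$ in the basis $(e_k)$ are the numbers $\E[\phi^\circ gg']$, where $g,g'$ are coordinates. By Bessel's inequality,
\begin{equation}\label{eq:HS}
\|X^*\phi^\circ\,Y\|_{\mathrm{HS}}^2\le2\var(\phi)\,.
\end{equation}
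Thus $R$ is a Hilbert-Schmidt operator. If $m$ is a weight, we obtain
\begin{equation}\label{eq:factor}
\frac1m+\cS_dm-G_d=T^*T-(R+\mu F)\,,\qquad T=m^{-1/2}-m^{1/2}L\,.
\end{equation}
Without the compact term $R+\mu F$, this is the completion of the square behind Lehner's formula \cite{lehner}. The operator $R$ accounts for the correlation between the weight and the matrix.

\subsubsection*{The Dyson equation}
The next lemma says that $\lambda(d)$ dominates the spectral edge attached to the variance profile \eqref{eq:kernel}.

\begin{lemma}\label{lem:dyson}
If $d$ is a weight and $\lambda>\lambda(d)$, there is a weight $m$ such that $1/m+\cS_dm=\lambda$.
\end{lemma}

\begin{proof}
Write $\cS=\cS_d$ and $\epsilon=\lambda-\lambda(d)$. Let $m_0=0$ and $m_{k+1}=1/(\lambda-\cS m_k)$. We show by induction that $\lambda-\cS m_k\ge\epsilon$. Since the kernel of $\cS$ is positive, $(m_k)$ then increases to a solution with $1/\lambda\le m\le1/\epsilon$.

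Assume that $m_0,\dots,m_k$ are well defined and bounded. Fix $f\in\cH$ and set
$$
x_0=f\,\sign(\xi_a\eta_a)\,,\qquad x_{j+1}=m_{k-j}Lx_j\quad(0\le j<k)\,,\qquad x=x_0+\dots+x_k\,.
$$
We let $a\to\infty$, so that each $x_j$ tends weakly to $0$. If $\psi$ is a polynomial, $\psi\sign(\xi_a\eta_a)$ is orthogonal to $\cH_1$ for $a$ large. By density, and by compactness of the operator \eqref{eq:R}, we get for every bounded $\phi$ the convergences in norm
\begin{equation}\label{eq:rules}
L^*\phi\,x_0\to0\,,\qquad L^*\phi Lx_j-(\cS\phi)\,x_j\to0\,.
\end{equation}
It follows that $\langle x_i,\phi Lx_j\rangle\to0$ for all $i\le j$ and all bounded $\phi$. Indeed, the first rule settles the case $i=0$, and the second reduces $(i,j)$ to $(i-1,j-1)$ with another function $\phi$. In particular, $\langle x_i,\phi x_j\rangle\to0$ for $i\ne j$.

For $j\ge1$ we have $(\lambda-\cS m_{k-j})x_j=Lx_{j-1}$. Hence \eqref{eq:rules} yields a telescoping sum:
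$$
(\lambda-L-L^*)x=\sum_{j=0}^k\big[(\lambda-\cS m_{k-j})x_j-Lx_j\big]+o(1)=(\lambda-\cS m_k)x_0-Lx_k+o(1)\,.
$$
Moreover $Fx\to0$. Therefore
$$
\E\big[(\lambda-\cS m_k)f^2\big]=\lim_a\,\langle x,(\lambda-G_d)x\rangle\ \ge\ \epsilon\liminf_a\|x\|^2\ \ge\ \epsilon\,\E[f^2]\,.
$$
As $f$ is arbitrary, the induction is complete.
\end{proof}

\subsubsection*{Reduction to finitely many coordinates}

\begin{lemma}\label{lem:cylinder}
If $\lambda'>\Lambda_\infty$, there exist $N\ge1$ and $\mathcal F_N$-measurable weights $d_N,m_N$ such that
$$
\lambda(d_N)\le\lambda'\qquad\text{and}\qquad 1/m_N+\cS_{d_N}m_N\le\lambda'\,.
$$
\end{lemma}

\begin{proof}
Choose $d$ and $\lambda$ with $\lambda(d)<\lambda<\lambda'$, and let $m$ be given by Lemma \ref{lem:dyson}. Then $1/m=\chi(d)$, where $\chi(u)=\lambda-c_1/u-c_2u-c_3$ and $c_1,c_2>0$. By concavity, $\chi$ is bounded away from $0$ on the convex hull of the essential range of $d$. We may thus define
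$$
d_N=\E[d\,|\,\mathcal F_N]\,,\qquad m_N=1/\chi(d_N)\,.
$$
These weights are bounded above and below uniformly in $N$, and they converge almost everywhere to $d$ and $m$. The three expectations in $\cS_{d_N}m_N$ converge, so $1/m_N+\cS_{d_N}m_N\to\lambda$ uniformly.

Let $T_N$ and $\mathcal C_N=R_N+\mu F_N$ be the operators of \eqref{eq:factor} for $(d_N,m_N)$, and $T,\mathcal C$ those for $(d,m)$. All the multiplication operators involved converge strongly. Hence $T_N^*\to T^*$ strongly and, by \eqref{eq:R} and \eqref{eq:HS}, $\mathcal C_N\to\mathcal C$ in Hilbert-Schmidt norm.

Suppose that along a subsequence there are unit vectors with $\langle x_N,G_{d_N}x_N\rangle\ge\lambda'$. We may assume that $x_N\to x$ weakly. Then $T_Nx_N\to Tx$ weakly, and \eqref{eq:factor} gives
$$
\lambda-\lambda'\ \ge\ \liminf_N\big(\|T_Nx_N\|^2-\langle x_N,\mathcal C_Nx_N\rangle\big)\ \ge\ \|Tx\|^2-\langle x,\mathcal Cx\rangle=\langle x,(\lambda-G_d)x\rangle\ \ge\ 0\,,
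$$
a contradiction.
\end{proof}

\subsection{Coupling the matrix with the operator}
We use Gaussian conditioning in the manner of Bolthausen \cite{bolthausen}. Let $\omega_1,\omega_2,\dots$ be i.i.d. points of $\Omega$. For $f\in\cH$ write $f^{(n)}=(f(\omega_i))_{i\le n}$, and let $\mathcal G_k$ be generated by the vectors $\xi_j^{(n)},\eta_j^{(n)}$ with $j<k$.

The vectors $e_0^{(n)},\dots,e_{n-1}^{(n)}$ are almost surely linearly independent, because their determinant is a non-zero polynomial in Gaussian variables. Let $\hat e_0=\one,\dots,\hat e_{n-1}$ be their Gram-Schmidt orthonormalization for $\langle\cdot,\cdot\rangle_n$, and let $E_k=\{\hat e_0,\dots,\hat e_{k-1}\}^\perp$. Define a symmetric matrix $S_n$ and an antisymmetric matrix $K_n$ by
$$
\langle\hat e_j,S_n\hat e_k\rangle_n=\sqrt{1+\delta_{jk}}\;\langle\hat e_j,\xi_k^{(n)}\rangle_n\quad(j\ge k)\,,\qquad
\langle\hat e_j,K_n\hat e_k\rangle_n=\langle\hat e_j,\eta_k^{(n)}\rangle_n\quad(j>k)\,.
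$$

\begin{lemma}\label{lem:law}
Given $\mathcal G_k$, the compressions of $S_n$ and $K_n$ to $E_k$ have the same joint law as the compressions to $E_k$ of the Gaussian matrices in \eqref{eq:invariant}, taken independent of $\mathcal G_k$. For $k=0$, this says that $(S_n,K_n)$ has the required law.
\end{lemma}

\begin{proof}
We use downward induction from the trivial case $k=n$. By \eqref{eq:adapted}, the decomposition $E_k=\mathbb R\hat e_k\oplus E_{k+1}$ is $\mathcal G_k$-measurable. In this decomposition, the first columns of the two compressions are projections of $\xi_k^{(n)}$ and $\eta_k^{(n)}$, with a factor $\sqrt2$ on the diagonal of $S_n$. These are standard Gaussian vectors independent of $\mathcal G_k$, so the first columns have the right law. They are $\mathcal G_{k+1}$-measurable. Given $\mathcal G_{k+1}$, the remaining blocks have the right law by induction, and this law depends on $E_{k+1}$ only. Orthogonal invariance of the two ensembles concludes the proof.
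\end{proof}

For $y_n\in\mathbb R^n$ and $y\in\cH$, write $y_n\rightsquigarrow y$ if for every $\epsilon>0$ there is a polynomial $f$ such that $\|y-f\|<\epsilon$ and $\limsup_n\|y_n-f^{(n)}\|_n<\epsilon$. Almost surely, the law of large numbers holds for all polynomials, so this convergence respects linear combinations and inner products. For each fixed $g\in\cH$, we have $g^{(n)}\rightsquigarrow g$ almost surely.

\begin{lemma}\label{lem:action}
Let $\phi$ be a bounded function. Almost surely, $y_n\rightsquigarrow y$ implies $B_ny_n\rightsquigarrow\sB y$ and $\diag(\phi^{(n)})\,y_n\rightsquigarrow\phi y$.
\end{lemma}

\begin{proof}
The matrices are bounded in norm, so it suffices to take $y_n=e_k^{(n)}$. The second claim is then immediate. For the first, note that $\|\hat e_k-e_k^{(n)}\|_n\to0$, and that $\langle\hat e_j,\xi_k^{(n)}\rangle_n\to\E[e_j\xi_k]$, which vanishes for $j\le k$ by \eqref{eq:adapted}. Hence
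$$
S_n\hat e_k=\xi_k^{(n)}+\sum_{j<k}\langle\hat e_k,\xi_j^{(n)}\rangle_n\,\hat e_j+o(1)\ \rightsquigarrow\ \xi_k+\sum_{j<k}\E[e_k\xi_j]\,e_j=(\sI+\sI^*)e_k\,.
$$
In the same way $K_n\hat e_k\rightsquigarrow(\sJ-\sJ^*)e_k$. Finally $\frac1n\one\one^\tran\hat e_k\rightsquigarrow\E e_k$.
\end{proof}

\subsection{Proof of Theorem \ref{th:limit}: the lower bound}
Fix $\lambda<\Lambda_\infty$ and let $C$ be given by Lemma \ref{lem:bounded}. The set $\mathcal D=\{d:1\le d\le C\}$ is convex and weakly compact in $\cH$. The operator $\sB$ maps polynomials to polynomials, and polynomials are dense. By \eqref{eq:form}, each $d\in\mathcal D$ therefore satisfies $\E[d\,f(\lambda-\sB)f]<0$ for some polynomial $f$. By compactness, finitely many polynomials $f_j$ suffice for all of $\mathcal D$. The minimax theorem then provides a convex combination $g=\sum_jw_jf_j(\lambda-\sB)f_j$ such that
$$
\max_{d\in\mathcal D}\E[dg]=\E[Cg_+-g_-]<0\,.
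$$
By Lemma \ref{lem:action}, uniformly over diagonal matrices with $1\le D_{ii}\le C$,
$$
\sum_jw_j\big\langle Df_j^{(n)},(\lambda-B_n)f_j^{(n)}\big\rangle_n=\frac1n\sum_{i=1}^nD_{ii}\,g(\omega_i)+o(1)\le\E[Cg_+-g_-]+o(1)\,.
$$
The right-hand side is eventually negative. Thus $\Lambda(B_n)=\Lambda_C(B_n)\ge\lambda$ for $n$ large.

\subsection{Proof of Theorem \ref{th:limit}: the upper bound}
Fix $\lambda'>\Lambda_\infty$ and take $N$, $d=d_N$ and $m=m_N$ from Lemma \ref{lem:cylinder}. Set
$$
D_n=\diag(d^{(n)})\,,\qquad H_n=\Sym\big(D_n^{1/2}B_nD_n^{-1/2}\big)\,.
$$
We prove that $\limsup_n\lambda_{\max}(H_n)\le\lambda'$ almost surely.

Let $\Pi_n$ be the orthogonal projection onto $E_N$, so that $\Pi_n\one=0$. By Lemma \ref{lem:law}, on an enlarged probability space, there is a copy $W_n$ of $pS_n+qK_n$, independent of $\mathcal G_N$, such that $\Pi_nB_n\Pi_n=\Pi_nW_n\Pi_n$. The vectors $d^{(n)}$ and $m^{(n)}$ are $\mathcal G_N$-measurable. Given $\mathcal G_N$, the matrix $X_n=\Sym(D_n^{1/2}W_nD_n^{-1/2})$ has independent Gaussian entries, with variances $v_{ii}=O(1/n)$ and
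$$
v_{ij}=\frac{\sigma^2}{4n}\Big(\frac{d(\omega_i)}{d(\omega_j)}+\frac{d(\omega_j)}{d(\omega_i)}+2\rho\Big)\,,\qquad i\ne j\,.
$$
By the law of large numbers, $\sum_jv_{ij}m(\omega_j)=(\cS_dm)(\omega_i)+o(1)$ uniformly in $i$. Theorem \ref{th:bbvh} gives
\begin{equation}\label{eq:bulk}
\limsup_n\|X_n\|\le\lambda'\qquad\text{almost surely.}
\end{equation}

Fix a realization for which \eqref{eq:bulk} holds, as well as Lemma \ref{lem:action} for $\phi=t^{\pm1}$. Suppose that along a subsequence $H_nx_n=\nu_nx_n$, with $\|x_n\|_n=1$ and $\nu_n\to\nu>\lambda'$. After a diagonal extraction, $\langle x_n,\hat e_k\rangle_n\to c_k$ for every $k$, and $\sum_kc_k^2\le1$. The function $x=\sum_kc_ke_k$ satisfies
$$
\langle x_n,y_n\rangle_n\to\langle x,y\rangle\qquad\text{whenever}\quad y_n\rightsquigarrow y\,.
$$
Since $H_n\hat e_k\rightsquigarrow G_de_k$, we get $G_dx=\nu x$. But $\nu>\lambda(d)$, so $x=0$. Consequently $\langle D_n^{\pm1/2}x_n,\hat e_k\rangle_n\to0$ for $k<N$, that is, $\|(I-\Pi_n)D_n^{\pm1/2}x_n\|_n\to0$. It follows that
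$$
\nu_n=\big\langle D_n^{1/2}x_n,\Pi_nB_n\Pi_nD_n^{-1/2}x_n\big\rangle_n+o(1)=\langle x_n,X_nx_n\rangle_n+o(1)\,,
$$
which contradicts \eqref{eq:bulk}. Theorem \ref{th:limit} is proved. \qed

\section{The phase diagram: Proofs of Proposition \ref{prop:explicit}, Theorem \ref{th:phases} and Corollary \ref{cor:region}}\label{sec:phases}

\subsection{Proof of Proposition \ref{prop:explicit}}
Take $h=-\delta\sign(\eta_0)$, so that $t^{\pm1}=\cosh\delta\mp\sign(\eta_0)\sinh\delta$, and take the constant $m=1/\gamma$. By \eqref{eq:kernel}, $\cS_d1=p^2+\frac12\sigma^2\sinh^2(2\delta)$, whence $1/m+\cS_dm=1$. The centered functions in \eqref{eq:R} are multiples of $\sign(\eta_0)$, which is orthogonal to every product of two coordinates. Thus $R=0$, and \eqref{eq:factor} reads $1-G_d=T^*T-\mu F$.

Since $U^*t=V^*t^{-1}=-q\sqrt{2/\pi}\,\sinh\delta$, the function $T^*1$ is the constant
$$
\tau=\sqrt\gamma+q\sqrt{\frac2{\pi\gamma}}\,\sinh\delta\,\cosh\delta\,.
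$$
Hence $\|Tx\|^2\ge\langle1,Tx\rangle^2=\tau^2(\E x)^2$. On the other hand, $\langle x,Fx\rangle\le\cosh^2\!\delta\,(\E x)^2$. Therefore $\lambda(d)\le1$ for $0\le\mu\le(\tau/\cosh\delta)^2$, which is the bound of the statement. The strict inequalities of the statement persist when $(\alpha,\mu)$ is replaced by $(\alpha/c,c\mu)$ with $c>1$ close to $1$. By \eqref{eq:hom}, $\Lambda_\infty\le1/c<1$. \qed

\subsection{Cost and benefit of a non-constant weight}
The fluctuations of a weight widen the bulk of the spectrum, and they limit how far the outlier can move.

\begin{lemma}\label{lem:tradeoff}
Every weight $d=e^{2h}$ satisfies $\lambda(d)\ge\sqrt{4p^2+8\sigma^2\var(h)}$. If $\mu>p$, it also satisfies $\lambda(d)\ge\theta-2q\sqrt{\var(h)}$.
\end{lemma}

\begin{proof}
Let $\lambda>\lambda(d)$ and let $m$ be given by Lemma \ref{lem:dyson}. Then $\lambda>0$ and $\lambda^2\ge4\,\cS_dm/m$ pointwise. Using the symmetry of the kernel \eqref{eq:kernel} and the inequality $u+1/u\ge2$, we obtain
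$$
\lambda^2/4\ \ge\ \E[\cS_dm/m]\ \ge\ \E[\cS_d1]\ \ge\ p^2+2\sigma^2\var(h)\,.
$$

Now let $\mu>p$, and define
\begin{equation}\label{eq:z}
r=\frac p\mu\,,\qquad z=\sqrt{1-r^2}\,\sum_{k\ge0}r^k\,\sI^k1\,,\qquad\xi=\sI z\,,\qquad\eta=\sJ z\,.
\end{equation}
The functions $\sI^k1$ are orthonormal. Hence $\|z\|=1$, and $\xi,\eta$ are independent $\mathcal N(0,1)$ variables. Moreover
$$
z=\sqrt{1-r^2}+r\xi\,,\qquad\sI^*z=rz\,,\qquad\sJ^*z=0\,.
$$
These relations give $G_1z=\theta z$ and $(\sB-\sB^*)z=2q\eta$. As $G_1$ is a rank-one perturbation of an operator of norm at most $2p<\theta$, we have $\lambda(1)=\theta$.

On the complexification of $\cH$, consider
$$
\Phi(\zeta)=\sup_{\|x\|=1}\mathrm{Re}\,\langle x,e^{\zeta h}\sB e^{-\zeta h}x\rangle\,,\qquad\zeta\in\mathbb C\,.
$$
This function is continuous and is a supremum of harmonic functions, so it is subharmonic. It depends only on $\mathrm{Re}\,\zeta$, because $e^{iuh}$ is unitary for real $u$. It is thus convex on $\mathbb R$ (see \cite{so} for the analogous property of norms). We have $\Phi(0)=\theta$ and, for real $u$,
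$$
\Phi(u)\ge\langle z,e^{uh}\sB e^{-uh}z\rangle=\theta+2qu\,\E[hz\eta]+O(u^2)\,.
$$
Convexity yields $\lambda(d)=\Phi(1)\ge\theta+2q\,\E[hz\eta]$. Since $z\eta$ is centered with variance $1$, the Cauchy-Schwarz inequality concludes the proof.
\end{proof}

The lemma gives $\Lambda_\infty\ge2p$, while $\Lambda_\infty\le\theta$ by \eqref{eq:sandwich} and Theorem \ref{th:limit}. This proves item (1) of Theorem \ref{th:phases}.

Let $\mu>p$. Eliminating $\var(h)$ between the two bounds gives \eqref{eq:gain}, and \eqref{eq:gain} forces $\Lambda_\infty>2p$. To see that $\Lambda_\infty<\theta$, rescale so that $\theta=1$. Then $\varepsilon>0$ and $\mu=\frac12+\frac12\sqrt\varepsilon$, so Proposition \ref{prop:explicit} applies with a small $\delta>0$. If $\mu\le\sigma$, then $s_\infty=(1+\rho)\sigma<2p$. Item (2) is therefore proved, except for the inequality $\Lambda_\infty>s_\infty$ when $\mu>\sigma$, which is established in Section \ref{sec:weak}.

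\subsection{The quartic transition}
We prove item (3). By homogeneity we may fix $p$ and $q$. As $\mu\downarrow p$, we have $\Lambda_\infty\to2p$, and \eqref{eq:gain} gives
$$
\frac{(\mu-p)^2}\mu=\theta-2p\le(1+o(1))\sqrt{(1-\rho)\,p\,(\Lambda_\infty-2p)}\,.
$$
This is the required lower bound. For the upper bound, the proof of Lemma \ref{lem:tradeoff} suggests taking $h$ close to a negative multiple of $z\eta$. We must check that this choice creates no other outlier. We keep the notation \eqref{eq:z}.

\begin{lemma}\label{lem:twofields}
Let $d$ and $m$ be weights depending on $(\xi,\eta)$ only, with $1/m+\cS_dm\le\lambda$. For $y\in L^2(\xi,\eta)$, set $a=\E[zy/t]$, $b=\E[zty]$ and
\begin{multline*}
\cQ(y)=\E[y^2/m]-a\,\E\big[ty\,(p\xi+q\eta)\big]-b\,\E\big[t^{-1}y\,(p\xi-q\eta)\big]\\
+\frac{\sigma^2}4\Big(a^2\E[dm]+b^2\E[m/d]+2\rho\,ab\,\E[m]\Big)-\mu\,\E[ty]\,\E[y/t]\,.
\end{multline*}
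If the quadratic form $\cQ$ is non-negative, then $\lambda(d)\le\lambda$.
\end{lemma}

\begin{proof}
Let $x\in\cH$, and write $x=y+x'$ with $y=\E[x\,|\,\xi,\eta]$. Then $x/t=az+f$ and $tx=bz+g$ with $f,g\perp z$, so that
$$
2Lx=a\,t\,(p\xi+q\eta)+b\,t^{-1}(p\xi-q\eta)+2w\,,\qquad 2w=t\,Uf+t^{-1}Vg\,.
$$
The Gaussian pair $(Uf,Vg)$ is centered and independent of $(\xi,\eta)$. Hence $\E[yw]=0$. Since $\|f\|^2=\E[x^2/d]-a^2$, $\|g\|^2=\E[dx^2]-b^2$ and $\langle f,g\rangle=\E[x^2]-ab$, we also get
$$
\E[mw^2]=\E[x^2\,\cS_dm]-\frac{\sigma^2}4\Big(a^2\E[dm]+b^2\E[m/d]+2\rho\,ab\,\E[m]\Big)\,.
$$
Finally, $x'$ is orthogonal to $L^2(\xi,\eta)$. Collecting the terms,
$$
\big\langle x,(1/m+\cS_dm-G_d)x\big\rangle=\cQ(y)+\E\big[(x'-mw)^2/m\big]\ \ge\ 0\,.\qedhere
$$
\end{proof}

Write $r=1-\epsilon$, so that $\mu-p\sim p\epsilon$. Fix a bounded function $\psi(\xi,\eta)$, odd in $\eta$, with $\E\psi^2=1$ and $\kappa=\E[\psi\xi\eta]>0$. By truncating $\xi\eta$, one can make $\kappa$ arbitrarily close to $1$. Fix $c>p/(2q\kappa)$ and set
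$$
\delta=c\,\epsilon^2\,,\qquad h=-\delta\psi\,,\qquad m=\frac1p+\frac{\sigma^2}{p^3}\,(h^2-\delta^2)\,.
$$
By \eqref{eq:kernel}, uniformly on $\Omega$,
$$
\cS_dm=p+\frac{\sigma^2}p(h^2+\delta^2)+O(\delta^4)\,,\qquad\frac1m=p-\frac{\sigma^2}p(h^2-\delta^2)+O(\delta^4)\,.
$$
We may therefore use Lemma \ref{lem:twofields} with $\lambda=2p+2\sigma^2\delta^2/p+O(\delta^4)$.

Let $\cQ_0$ be the form obtained for $\delta=0$, with the same $r$ and $\mu$. For $y=c_0+c_1\xi+y'$ with $y'$ orthogonal to $1$ and $\xi$, a direct computation gives
$$
\cQ_0(y)=p\|y'\|^2+p\Big(\epsilon c_1-\sqrt{\epsilon(2-\epsilon)}\,c_0\Big)^2-\frac{p\epsilon}{1-\epsilon}\,c_0^2\,.
$$
The form $\cQ-\cQ_0$ has norm $O(\delta)$. For $y=\xi$, the oddness of $\psi$ implies $a,b=r+O(\delta^2)$ and
$$
(\cQ-\cQ_0)(\xi)=2qr\kappa\delta+O(\delta^2)\,.
$$
In the variables $u_0=\sqrt\epsilon\,c_0$, $u_1=\epsilon c_1$ and $y'$, all the other blocks of $\cQ-\cQ_0$ have norm $O(\sqrt\epsilon)$. Hence
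$$
\cQ(y)=p\|y'\|^2+p\big(u_0-\sqrt2\,u_1\big)^2+(2q\kappa c-p)\,u_1^2+O(\sqrt\epsilon)\big(\|y'\|^2+u_0^2+u_1^2\big)\,.
$$
By the choice of $c$, the leading part is positive definite, so $\cQ\ge0$ for small $\epsilon$. Letting $\kappa\to1$ and $c\to p/(2q)$, we conclude that
$$
\limsup_{\epsilon\to0}\frac{\Lambda_\infty-2p}{\epsilon^4}\le\frac{2\sigma^2}p\cdot\frac{p^2}{4q^2}=\frac p{1-\rho}\,.
$$
This proves item (3).

\subsection{Comparison with linear stability}\label{sec:weak}
We complete item (2) and prove item (4). By homogeneity, assume that $\mu=1$ and $\sigma<1$, and write $s=s_\infty=1+\rho\sigma^2$. The operator
$$
M=s-U-V^*=(1-V^*)(1-U)
$$
is invertible, with $\|M^{-1}\|\le\beta:=(1-\sigma)^{-2}$. Let $x=(1-U)^{-1}1$ and $y=(1-V)^{-1}1$. Then $Mx=M^*y=1$ and $\E x=\E y=1$, so that
$$
\sB x=sx\,,\qquad\sB^*y=sy\,.
$$
Since $x=1+Ux$ and $y=1+Vy$, the pair $(x,y)$ is Gaussian and $\E[xy]=1/(1-\rho\sigma^2)$. Both variances equal $\sigma^2/(1-\sigma^2)$, and the correlation is $\rho(1-\sigma^2)/(1-\rho\sigma^2)\in(-1,1)$.

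\subsubsection*{Lower bound}
As $\theta<2$, it suffices to consider weights with $\lambda(d)<2$. Lemma \ref{lem:dyson} with $\lambda=2$ gives $m\ge1/2$ and $\cS_dm\le2$, hence $\cS_d1\le4$. This implies $\E[d]/d+d\,\E[1/d]\le18/\sigma^2$. Since $\E[d]\,\E[1/d]\ge1$, we can normalize $d$ so that $1\le d\le\Gamma:=(18/\sigma^2)^2$.

Let $\phi$ be equal to $1$ on $\{xy<0\}$ and to a constant elsewhere, chosen so that $\E[\phi xy]=0$. As $\E[xy]>0$, we have $0\le\phi\le1$. The function $f=M^{-1}(\phi x)$ satisfies $\E f=\langle M^*y,f\rangle=0$, so $(s-\sB)f=\phi x$. Apply \eqref{eq:form} to $w=x-\tau f$, with $\tau=1/(2\beta\Gamma)$:
$$
(\lambda(d)-s)\,\E[dw^2]\ \ge\ \tau\,\E[d\,\phi\,xw]\ \ge\ \tau\big(\E[\phi x^2]-\tau\beta\Gamma\|\phi x\|^2\big)\ \ge\ \frac\tau2\,\E[\phi x^2]\,.
$$
Since $\E[dw^2]\le4\Gamma\|x\|^2\le4\beta\Gamma$, we obtain
\begin{equation}\label{eq:loss}
\Lambda_\infty-s\ \ge\ \frac{\E\big[x^2\,1_{\{xy<0\}}\big]}{16\,\beta^2\,\Gamma^2}\ >\ 0\,.
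\end{equation}
This completes item (2).

As $\sigma\to0$, the event $\{-2\sigma^2<x<-\sigma^2\}$ has probability $\exp(-(1+o(1))/(2\sigma^2))$. Conditionally on it, $y$ tends to $1-\rho>0$ in probability. The right-hand side of \eqref{eq:loss} is therefore at least $\exp(-(1+o(1))/(2\sigma^2))$.

\subsubsection*{Upper bound}
We truncate the ratio of the left and right eigenvectors, which is the classical weight for non-negative matrices \cite{bp}. Fix $\kappa\in(0,1)$, let $\bar x,\bar y$ be the points of $[\kappa,2]$ nearest to $x,y$, and take $d=\bar y/\bar x$. Then $\|L\|\le2\sigma/\kappa$, and $F$ has only one positive eigenvalue. For small $\sigma$, the spectrum of $G_d$ thus has at most one point above $1/2$, so that $(G_d-\lambda(d))(G_d-\frac12)\ge0$.

The function $w=tx$ satisfies
$$
\langle w,(G_d-s)w\rangle=0\,,\qquad(G_d-s)w=\tfrac12\,t^{-1}(\sB^*-s)(dx-y)\,.
$$
Testing the previous operator inequality on $w$ (Temple's argument) gives
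$$
(\lambda(d)-s)\big(s-\tfrac12\big)\|w\|^2\le\|(G_d-s)w\|^2\,,
$$
hence $\lambda(d)-s\le C_\kappa\|dx-y\|^2$. The function $dx-y$ has moments of all orders bounded uniformly for small $\sigma$. It vanishes unless $x$ or $y$ leaves $[\kappa,2]$, an event of probability at most $4\exp(-(1-\kappa)^2(1-\sigma^2)/(2\sigma^2))$. By H\"older's inequality,
$$
\limsup_{\sigma\to0}\ \sigma^2\log(\Lambda_\infty-s)\le-\frac{(1-\kappa)^2}2\,.
$$
Letting $\kappa\to0$ proves item (4), and Theorem \ref{th:phases} follows. \qed

\subsection{Proof of Corollary \ref{cor:region}}
If $\varepsilon<0$, then $\Lambda_\infty\ge2p>1$. Let $\varepsilon>0$. The bound $\mu_->\frac12+\frac12\sqrt\varepsilon$ follows from item (1) and Proposition \ref{prop:explicit}, and $\mu_-\le\mu_+$ by definition. If $\mu>p$ and $\Lambda_\infty\le1$, then \eqref{eq:gain} gives
\begin{equation}\label{eq:necessary}
2p+\frac{(\mu-p)^2}\mu=\theta\le1+\frac12\sqrt{(1-\rho)\varepsilon}\,.
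\end{equation}
In particular $\mu_+<2$, because $\mu\le\theta$.

As $\varepsilon\to0$, we have $1-2p\sim\varepsilon/2$, and \eqref{eq:necessary} yields the announced upper bound on $\mu_+$. Conversely, fix $c<1$. By items (1) and (3), if $\varepsilon$ is small, then $\Lambda_\infty<1$ for all $\mu\le p+\frac c2((1-\rho)\varepsilon)^{1/4}$. This is the matching lower bound on $\mu_-$.

As $\alpha\to\infty$, let $\mu_0=\frac12+\frac12\sqrt{1-4\rho/\alpha^2}$, which solves $s_\infty=1$ and tends to $1$. By item (4), uniformly for $\mu\in[\frac12,2]$,
$$
\Lambda_\infty-1=(1+o(1))(\mu-\mu_0)+e^{-(1+o(1))\alpha^2\mu^2/2}\,.
$$
Fix $c\in(0,1)$. For large $\alpha$, this quantity is negative if $\mu\le\mu_0-e^{-(1-c)\alpha^2/2}$ and positive if $\mu\ge\mu_0-e^{-(1+c)\alpha^2/2}$. \qed

\section{The link with feasibility: Proof of Theorem \ref{th:exact}}\label{sec:exact}

Dividing $B_n$ by $\mu$, we may assume that $\mu=1$. We write $B_n=P+W$, with $P=\frac1n\one\one^\tran$ and $W=A_n/(\alpha_n\sqrt n)$. Note that $\|W\|=O_P(1/\alpha_n)$. All the statements below hold with probability tending to one.

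\subsection{The outlier eigenvectors}
Let $Z=A_n\one/\sqrt n$ and $Z'=A_n^\tran\one/\sqrt n$. Their entries are $\mathcal N(0,1)$, so their sup norms are at most $(1+o_P(1))\alpha_n^*$. We use the key estimate of \cite[Lemma 3.4]{cefn}: for any deterministic sequence $a_n\to\infty$,
\begin{equation}\label{eq:cefn}
\Big\|\Big(I-\frac{A_n}{a_n\sqrt n}\Big)^{-1}\one-\one-\frac Z{a_n}\Big\|_\infty=o_P\Big(\frac{\alpha_n^*}{a_n}\Big)\,.
\end{equation}
It also holds for $(A_n^\tran,Z')$, which has the same law as $(A_n,Z)$.

For $\|W\|\le1/10$, the map $u\mapsto\langle\one,(I-W/u)^{-1}\one\rangle_n$ is a contraction of $[\frac12,2]$. Its fixed point $s$ equals $1$ at $W=0$ and is a Lipschitz function of $W$, with an absolute constant. The vectors
$$
x=(I-W/s)^{-1}\one\,,\qquad y=(I-W^\tran/s)^{-1}\one
$$
satisfy $B_nx=sx$ and $B_n^\tran y=sy$. Since $P$ is an orthogonal projection of rank one, $B_n$ has one simple eigenvalue close to $1$ and all the others close to $0$. Thus $s=s(B_n)$.

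The Gaussian Poincar\'e inequality, applied to a Lipschitz extension of the fixed point, provides deterministic numbers $s_n\to1$ with $s-s_n=O_P(1/(\alpha_n\sqrt n))$. Replacing $s$ by $s_n$ moves $x$ and $y$ by $O(\sqrt n\,\|W\|\,|s-s_n|)=O_P(\alpha_n^{-2})$ in Euclidean norm. Applying \eqref{eq:cefn} with $a_n=\alpha_ns_n$, we obtain, uniformly in $k$,
\begin{equation}\label{eq:entries}
x_k=1+\frac{Z_k+o_P(\alpha_n^*)}{\alpha_n}\,,\qquad y_k=1+\frac{Z_k'+o_P(\alpha_n^*)}{\alpha_n}\,.
\end{equation}

\subsection{Above the threshold}
By \eqref{eq:entries}, there is a constant $\kappa>0$ such that all the $x_k$ and $y_k$ lie in $[\kappa,2]$. Take $D=\diag(y_k/x_k)$ and $H=\Sym(D^{1/2}B_nD^{-1/2})$. Then $D^{1/2}x$ is an eigenvector of $H$ with eigenvalue $s$. Moreover, $H$ is within $o_P(1)$ of $\Sym(D^{1/2}PD^{-1/2})$, which has only one positive eigenvalue. Hence $\lambda_{\max}(H)=s$, and \eqref{eq:sandwich} gives $\Lambda(B_n)=s(B_n)$.

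\subsection{Below the threshold}
It suffices to find $k$ such that $x_k<0<y_k$. Indeed, subtracting $\tau>0$ from the $k$th diagonal entry of $B_n$ cannot increase $\Lambda$. But it moves the simple eigenvalue $s$ to $s-\tau x_ky_k/(y^\tran x)+O(\tau^2)$, which exceeds $s$ for small $\tau$ because $y^\tran x\sim n$. Applying \eqref{eq:sandwich} to the perturbed matrix then gives $\Lambda(B_n)>s$.

The Gaussian vectors $Z\pm Z'$ are independent. Their covariance matrices have the form $aI+bP$, with $a=2(1\pm\rho)+O(1/n)$ and $b=O(1)$. Such a vector can be written as $\sqrt a\,g+(\sqrt{a+b}-\sqrt a)Pg$, where $g$ is a standard Gaussian vector. We can therefore find i.i.d. $\mathcal N(0,1)$ variables $g_k,g_k'$ such that, uniformly in $k$,
$$
Z_k=g_k+o_P(1)\,,\qquad Z_k'=\rho g_k+\sqrt{1-\rho^2}\,g_k'+o_P(1)\,.
$$
Choose $\beta<1$ such that eventually $\alpha_n\le\beta\alpha_n^*$. For $c>0$, the events
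$$
\Big\{-1\le g_k+\alpha_n+c\alpha_n^*\le0\,,\quad\sqrt{1-\rho^2}\,g_k'\ge2c\alpha_n^*+1\Big\}\,,\qquad1\le k\le n\,,
$$
are independent, and each has probability at least $n^{-(\beta+c)^2-4c^2/(1-\rho^2)-o(1)}$. If $c$ is small enough, one of them occurs with probability tending to one. For that index $g_k<0$, so $\rho g_k\ge g_k$, and
$$
Z_k\le-\alpha_n-c\alpha_n^*+o_P(1)\,,\qquad Z_k'\ge-\alpha_n+c\alpha_n^*+o_P(1)\,.
$$
By \eqref{eq:entries}, $x_k<0<y_k$. Theorem \ref{th:exact} is proved. \qed

\end{document}
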